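# How Much Is a Query Worth? Triplets Deliver All Their Comparisons, Larger Queries Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-ary query shows $k$ samples to an oracle and learns which of them match, so it contains $\binom k2$ pairwise comparisons. We ask whether it can replace that many adaptively chosen pairwise queries when $L$ samples are drawn from $N$ equally likely classes. For triplets the answer is yes. We give a scheme that uses asymptotically one third of the optimal number of pairwise queries as $L,N\to\infty$ in any proportion. For larger queries the answer is no in the entity resolution regime, where $L$ is proportional to $N$. There, for every $k\ge4$, every scheme loses a fixed fraction of its comparisons. The obstruction is combinatorial: if a complete graph on $n$ vertices is revealed edge by edge, and a positive fraction of the edges arrive as whole copies of $K_4$, then order $n^4$ induced four-cycles appear along the way.

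**Index Terms:** Labeling datasets, entity resolution, clustering, query complexity, regularity lemma.

## I. Introduction

When a dataset has many classes, it is often easier for an annotator to group a few samples than to name their classes. Lahouti, Kostina and Hassibi [1] studied such queries, known as $k$-ary incidence coding ($k$IC). For a very large dataset with $N$ equally likely classes, their batch scheme uses about $2N/(k(k-1))$ queries per sample. Their greedy triplet scheme uses about $0.2N$, compared with about $N/2$ for the basic pairwise scheme. Their case for larger queries is that a triplet contains three comparisons but takes only about 50% more time than a pair. They leave open how to extend the greedy scheme to $k>3$.

The motivating application in [1] is entity resolution, where the classes are entities and the samples are records. A typical entity may have only a few records. The dataset size $L$ is then comparable to $N$, no full set of class representatives is available, and the steady state analyzed in [1] is never reached.

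For pairwise queries, the worst-case cost is well understood [2], [3]. Lutz, de Panafieu, Scott and Stein [4] studied the average cost. For a uniformly random set partition, they proved that a pairwise scheme is optimal exactly when its graph of known mismatches always remains chordal, that is, has no induced cycle of length four or more. For $k$IC, Black, Mazumdar and Saha [5] obtained the worst-case order $\max\{LN/k^2,L/k\}$ together with trade-offs against the number of rounds. Randomized round complexity is treated in [6]. The lower bound of order $LN/k^2$ in [5] comes from replacing each query by its $\binom k2$ pairs.

In this work, we ask whether that replacement loses anything. The pairs in a query must form a clique, and they must be chosen together. Can they still be as useful as pairs chosen freely, one at a time? We obtain two results.

1. For $k=3$ they can. An explicit scheme attains one third of the optimal pairwise cost, whatever the ratio $L/N$.
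2. For every $k\ge4$ they cannot when $L=\Theta(N)$. The pairwise lower bound is then too small by a constant factor.

To our knowledge, these are the first sharp constant for triplet queries on datasets with $L=\Theta(N)$ and the first separation of this kind between $k=3$ and $k\ge4$.

Section II sets up the model and Section III gives the pairwise benchmark. Sections IV and V contain the two results. Section VI compares rates and Section VII concludes. All proofs are in the appendices.

## II. Preliminaries

### A. Data Set

There are $L\ge2$ samples with independent labels drawn from a distribution $\boldsymbol\pi$ on $\{1,\dots,N\}$, where $N\ge2$. The distribution is uniform unless stated otherwise. A *class* is the set of samples with a given label. No representatives are supplied. We write $m=\min(L,N)$.

### B. Query Efficiency

A $k$IC query consists of at most $k$ samples, where $2\le k\le L$. The oracle returns their partition by class, without error. A scheme chooses its queries adaptively and must always output the partition of the whole dataset. It may know $N$ and $\boldsymbol\pi$.

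Let $Q_k=Q_k(L,N)$ be the least expected number of queries under the uniform distribution. The optimal query rate is $R_k=Q_k/L$, and the *worth* of a $k$IC query is $Q_2/Q_k$. Fixing the random seed shows that deterministic schemes suffice.

### C. Useful and Wasted Comparisons

For lower bounds, we pad each query to exactly $k$ samples and reveal its $\binom k2$ *comparisons* one at a time, in an order chosen before the query is answered.

For labels $i\ne j$, let $G_{ij}$ be the graph whose vertices are the samples labeled $i$ or $j$ and whose edges are the comparisons made so far between them. A comparison is *useful* if its samples have different labels $i,j$ and, just before it, lie in different components of $G_{ij}$. Every other comparison is *wasted*. This bookkeeping counts matches as wasted, which is harmless because at most $L-1$ matches are needed.

## III. Basic Query Scheme and a Lower Bound

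The basic pairwise scheme compares each new sample with one representative of each known class until it finds a match. Represent each class by its latest sample, and try the most recent one first. This is the move-to-front rule [7].

Let $\mu_t$ be the total probability of the labels that are absent from $t$ independent samples, and put $v_t=\mathbb E[\mu_t^2]$. Two samples are compared exactly when neither of their labels occurs strictly between them. The expected cost is therefore
$$S(\boldsymbol\pi,L)=\sum_{t=0}^{L-2}(L-1-t)\,v_t. \tag{1}$$

Our benchmark for the uniform distribution is
$$W=\frac{N(N-1)}4\left(\frac{2L}N-1+\Big(1-\frac2N\Big)^L\right). \tag{2}$$

**Theorem 1.** *If a $k$IC scheme makes $Q$ queries and wastes $Z$ comparisons, then*
$$\binom k2\,\mathbb E[Q]=W+\mathbb E[Z]. \tag{3}$$
*In particular, $Q_k\ge W/\binom k2$. Moreover, $W=\Theta(Lm)$, and for uniform $\boldsymbol\pi$,*
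$$W\le Q_2\le S(\boldsymbol\pi,L)\le W+L.$$

The proof, in Appendix A, uses Kempe interchanges, as in the theory of uniquely colorable graphs [8]. By (3), as $m\to\infty$ a query is worth all of its comparisons exactly when the expected waste can be made $o(W)$.

## IV. Block Move-to-Front Algorithm with 3IC

### A. Algorithm Description

We describe the algorithm for any $k\ge3$ and put $g=\lfloor k/3\rfloor$. The main case is $k=3$, $g=1$.

Split the samples into $M=\lfloor L/b\rfloor$ *blocks* of size $b=\lfloor m^{2/3}\rfloor$, with fewer than $b$ samples left over. Two blocks are *resolved* when all matches between them are known. The algorithm keeps a list $(c_1,\dots,c_D)$ of pairwise resolved blocks. Every other block is *waiting*. A waiting block has a *depth* $d$, and it is resolved with $c_1,\dots,c_d$.

There are two kinds of steps.

- A **pair step** resolves two blocks by querying all $b^2$ pairs between them.
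- A **triple step at depth $d$** resolves three blocks with one another, given that each is already resolved with $c_1,\dots,c_d$. Call a sample in these three blocks *open* if it matches nothing in $c_1,\dots,c_d$. Let $Y$ be the largest number of open samples in any of the three, and put $y=\lceil Y/g\rceil$. Divide the open samples of each block into $y$ groups of size at most $g$, indexed modulo $y$. For all $i,j$, query together group $i$ of the first block, group $j$ of the second and group $i+j$ of the third.

> **Algorithm 1: Block Move-to-Front**
>
> 1. Query all pairs inside each block and all pairs containing a leftover sample. Put one block on the list and give all other blocks depth $0$.
> 2. While some block is waiting, perform the following *run*.
>    - (a) Remove a waiting block $u$ of least depth $d_0$. Call it the *runner*.
>    - (b) For $d=d_0,\dots,D-1$: if some waiting block has depth $d$, choose one such *partner* $s$ and make a triple step at depth $d$ on $c_{d+1},u,s$. Otherwise make a pair step on $c_{d+1},u$.
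>    - (c) Put $u$ at the front of the list and increase the depth of every partner by two.
>    - (d) If a waiting block of depth $0$ remains, choose one, make a pair step on it and $u$, and give it depth $1$.
>    - (e) If a waiting block has depth equal to the length of the list, append it to the list.

The runner and its partners resemble the advancing sample and the temporary bins of the greedy scheme in [1]. The difference lies in step (c). A partner keeps what it learned from the runner, because the runner becomes part of the list.

### B. Performance Analysis

The sequence of steps depends only on $M$. The oracle's answers affect only the queries within a step. Let $n_d$ be the number of triple steps at depth $d$, with $n_{-1}=0$.

**Lemma 1.** *Algorithm 1 recovers the partition. Each run has at most three pair steps, and for every $d\ge0$,*
$$2n_d+n_{d-1}\le\max(M-1-d,\,0).$$

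**Theorem 2.** *For every class distribution $\boldsymbol\pi$, the expected number of queries of Algorithm 1 is at most*
$$\frac{S(\boldsymbol\pi,L)}{3\lfloor k/3\rfloor^2}+O(Lm^{2/3}),$$
*with an absolute implied constant.*

The algorithm does not use $\boldsymbol\pi$. For uniform labels and $k=3$, it meets the lower bound of Theorem 1.

**Corollary 1.** *We have $Q_3=\big(1+O(m^{-1/3})\big)Q_2/3$. If $N\to\infty$ and $L/N\to\lambda\in(0,\infty)$, then*
$$R_3\sim\frac{2\lambda-1+e^{-2\lambda}}{12\lambda}\,N.$$
*If $N\to\infty$ and $L/N\to\infty$, however slowly, then $R_3\sim N/6$.*

These three statements are proved in Appendix B.

## V. Query Schemes with $k\ge4$

### A. A Combinatorial Obstruction

Number the edges of $K_n$ by a bijection $T$ onto $\{1,\dots,\binom n2\}$. An edge $e$ is *present* at time $t$ if $T(e)\le t$. Let $\mathcal F$ be a family of edge-disjoint copies of $K_4$ in which each member $p$ carries six consecutive numbers $t(p),\dots,t(p)+5$.

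A vertex is *active* at time $t$ if it belongs to a member $p$ with $t(p)\le t$. A *hole* is a four-cycle such that, when its last side appears, both diagonals are absent and all four vertices are active.

**Lemma 2.** *For every $\gamma>0$ there is $\beta>0$ such that, for all sufficiently large $n$, if $|\mathcal F|\ge\gamma n^2$ then there are at least $\beta n^4$ holes.*

Algorithm 1 suggests why the threshold lies at four. Its triple steps use three kinds of blocks. List blocks are already resolved with one another, a runner does its work in one burst, and partners are mutually unresolved. The proof shows that, if holes are scarce, all but one of the positions in a clique can be taken to behave like the first two kinds. It then shows that no three positions can behave this way.

The first part of the proof is a variant of the fact that dense graphs without induced four-cycles contain large cliques [9]. The second uses an ordered form of the Ruzsa–Szemerédi argument [10]. It is related to Loh's bound on 2-increasing sequences of triples [11], later improved by Gowers and Long [12]. In their setting each coordinate has a fixed order, whereas here the vertices have none.

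### B. Analysis of Query Rate

As in [4], induced four-cycles cause waste. Suppose that $U$ differs from $X$, $X$ from $Y$, and $Y$ from $V$. Comparing $U$ with $V$ is then wasted whenever $U$ matches $Y$ and $V$ matches $X$. When $L=\Theta(N)$, this has probability of order at least $N^{-2}$, and Lemma 2 supplies order $N^4$ opportunities.

**Theorem 3.** *For all $0<\lambda_0\le\lambda_1<\infty$ there are $\delta>0$ and $N_0$ such that, whenever $N\ge N_0$, $\lambda_0N\le L\le\lambda_1N$ and $4\le k\le L$,*
$$Q_k\ge(1+\delta)\,\frac{Q_2}{\binom k2}.$$

Note that $\delta$ does not depend on $k$. Lemma 2 and Theorem 3 are proved in Appendix C. Combining Theorems 1–3 gives the answer to our question.

**Corollary 2.** *Fix $k\ge3$, and let $N\to\infty$ with $L/N\to\lambda\in(0,\infty)$. Then $Q_2/Q_k\to\binom k2$ if and only if $k=3$. For $k\ge4$,*
$$3\lfloor k/3\rfloor^2-o(1)\le\frac{Q_2}{Q_k}\le\frac1{1+\delta(\lambda)}\binom k2 .$$

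## VI. Performance Evaluation

Table I gives the limiting query rates, divided by $N$, for uniform labels. The entries are computed from the formulas above. For uniform labels the order of the representatives does not affect the cost of the basic scheme. Its triplet version in [1], which shows one sample with two representatives, therefore costs $S/2+O(L)$.

**Table I.** Limit of (queries per sample)$/N$ as $L/N\to\lambda$.

| Scheme | $\lambda=1/2$ | $\lambda=1$ | $\lambda=2$ | $\lambda=5$ | $\lambda=\infty$ |
|---|---|---|---|---|---|
| Optimal 2IC | 0.184 | 0.284 | 0.377 | 0.450 | 0.500 |
| Basic 3IC [1] | 0.092 | 0.142 | 0.189 | 0.225 | 0.250 |
| Algorithm 1 (optimal 3IC) | 0.061 | 0.095 | 0.126 | 0.150 | 0.167 |

The greedy scheme of [1] corresponds to about $0.2$ in the last column. If a triplet takes 50% more time than a pair, Algorithm 1 asymptotically halves the labeling time of the best pairwise scheme, for every $\lambda$. For fixed $k$ divisible by three and $L/N\to\infty$, its rate is at most $(1+o(1))\,3N/(2k^2)$, which is below that of the batch scheme in [1].

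The gap in Theorem 3 must depend on the range of $L/N$. If $L\to\infty$ and $L/N\to0$, then $Q_2\sim\binom L2$. For fixed $k$, all pairs can be covered by $(1+o(1))\binom L2/\binom k2$ sets of size $k$ [13], so the gap disappears in that limit.

## VII. Concluding Remarks

When classes have a bounded, nonvanishing average size, the triplet is the largest query that is worth all of its comparisons. Larger queries still reduce the number of queries, but a fixed fraction of their comparisons is lost however they are chosen.

The results have three limits. First, the proof of Theorem 3 uses the regularity lemma and subsequences, and gives no useful numerical value of $\delta$. The exact worth of a 4IC query at a given $\lambda$ is not determined. Second, the proof needs a positive fraction of the labels to be unused, so it does not cover $L/N\to\infty$. Third, the lower bounds concern exact recovery under uniform labels, although Theorem 2 holds for every distribution.

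## Appendix A. Proofs of Section III

Fix labels $i\ne j$. Swapping $i$ and $j$ on one component of $G_{ij}$ changes no answer received so far. It does reverse the match status of each pair that has one sample in this component and one in another component of $G_{ij}$. Hence $G_{ij}$ is connected or empty when a correct scheme stops.

Call a comparison *$ij$-linking* if it joins two components of $G_{ij}$. If $G_{ij}$ has $r$ vertices, there are exactly $\max(r-1,0)$ such comparisons. Since $r$ is binomial with parameters $L$ and $2/N$, their expected number is $2L/N-1+(1-2/N)^L$.

Fix a history of answers, and let $(u,v)$ be the next comparison. Consider the labelings consistent with this history for which $(u,v)$ is $ij$-linking. Swapping $i$ and $j$ on the component of $v$ is an involution on this set, and it reverses the answer to $(u,v)$. So, in expectation, half of the $ij$-linking comparisons are mismatches. These are exactly the useful comparisons with labels $i,j$. Summing over the $\binom N2$ pairs of labels gives $W$ useful comparisons in expectation, which proves (3).

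For uniform labels,
$$v_t=\Big(1-\frac1N\Big)\Big(1-\frac2N\Big)^t+\frac1N\Big(1-\frac1N\Big)^t.$$
By the identity
$$\sum_{t=0}^{L-2}(L-1-t)x^t=\frac{L(1-x)-1+x^L}{(1-x)^2},$$
the first term of $v_t$ contributes exactly $W$ to (1). The second contributes at most $L$. Thus $Q_2\le S\le W+L$.

This expression of $W$ as a sum also shows that $W\le Lm$. Each of its terms with $t\le m/4$ is at least $L/16$, so $W=\Theta(Lm)$. ∎

## Appendix B. Proofs of Section IV

### A. Proof of Lemma 1

*Correctness.* In a triple step, any two open samples from different blocks appear in a common query. A sample that is not open matches a known sample $z$ in $c_1,\dots,c_d$, and the relation of $z$ to all three blocks is already known. So the step resolves the three blocks with one another.

After (b), the runner is resolved with the whole list. A partner of depth $d$ is resolved with $u,c_1,\dots,c_{d+1}$, which are the first $d+2$ blocks after (c). Steps (d) and (e) also preserve the stated properties of the list and the depths. Every block eventually enters the list, so the partition is recovered.

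*Pair steps.* We claim that at the start of each run:

- the depths of the waiting blocks form an interval of integers;
- the largest depth is $D-2$ or $D-1$;
- no positive depth occurs twice.

This holds initially. Suppose it holds at the start of a run. After the runner is removed, the remaining depths still form an interval, possibly empty. Every waiting block of positive depth becomes a partner, as does one block of depth $0$ if there is one. Their depths increase by two. If blocks of depth $0$ remain, step (d) fills depth $1$. So the depths again form an interval with no positive depth repeated.

If any block is still waiting, the largest depth is now $D$ or $D+1$, and the list has length $D+1$. In the first case the claim holds. In the second, step (e) gives a list of length $D+2$ and leaves either no waiting block or largest depth $D$. This proves the claim.

Consequently, pair steps in (b) occur only at $d=d_0$ and $d=D-1$. Step (d) adds at most one more.

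*Triple steps.* Give each block a counter, equal to its depth while it waits. The runner's counter moves from $d$ to $d+1$ at stage $d$ of (b). The $j$th block to enter the list does so with counter $j-1$. Hence exactly $\max(M-1-d,0)$ counters ever pass from $d$ to $d+1$.

A triple step at depth $d$ accounts for two passages from $d$ to $d+1$, by the runner and the partner. It also accounts for the partner's passage from $d+1$ to $d+2$. The inequality follows. ∎

### B. Proofs of Theorem 2 and Corollary 1

Initialization and pair steps cost $O(Lb)$ queries.

Consider a triple step at depth $d$. The blocks involved do not depend on the labels. Condition on the labels in $c_1,\dots,c_d$, and let $\mu$ be the total probability of the labels absent from them. The three numbers of open samples are then binomial with parameters $b$ and $\mu$. Their largest deviation $\Delta$ from $b\mu$ satisfies $\mathbb E\Delta^2\le3b\mu$. Therefore
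$$\mathbb EY\le3b\mu,\qquad \mathbb EY^2\le b^2\mu^2+2\sqrt3\,(b\mu)^{3/2}+3b\mu.$$
Since $\lceil Y/g\rceil^2\le Y^2/g^2+3Y$, the unconditional expected cost of the step is at most
$$\frac{b^2v_{db}}{g^2}+16\,b^{3/2}\,\mathbb E\mu_{db}. \tag{4}$$

The sum $\sum_{t<L}\mathbb E\mu_t$ is the expected number of nonempty classes, which is at most $m$. Since $\mathbb E\mu_t$ is nonincreasing and $n_d\le M$, the second terms in (4) add up to at most
$$16Mb^{3/2}(1+m/b)=O(Lm^{2/3}).$$

The sequence $v_t$ is also nonincreasing, with $v_0=1$. By Lemma 1,
$$
\begin{aligned}
3\sum_dn_dv_{db}
&=\sum_d(2n_d+n_{d-1})v_{db}+\sum_dn_d\big(v_{db}-v_{(d+1)b}\big)\\
&\le\sum_{d=1}^{M-2}(M-1-d)v_{db}+2M.
\end{aligned}
$$
For $1\le d\le M-2$, the quantity $b^2(M-1-d)v_{db}$ is at most the sum of the terms of (1) with $(d-1)b\le t<db$. So the first terms in (4) add up to at most $(S+2Lb)/(3g^2)$. This proves Theorem 2.

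For $k=3$ and uniform labels, Theorem 1 now gives $W/3\le Q_3\le W/3+O(Lm^{2/3})$. Corollary 1 follows from (2) and $W=\Theta(Lm)$. ∎

## Appendix C. Proofs of Section V

### A. Proof of Lemma 2

Suppose the lemma fails. Then there is a sequence of instances with $n\to\infty$, $|\mathcal F|=\Omega(n^2)$ and $o(n^4)$ holes. Activity and holes always refer to these original instances.

Call a subfamily *dense* if it has $\Omega(n^2)$ members. To *refine* means to pass to a subsequence and a dense subfamily. We do this finitely many times. Each vertex lies in at most $n$ members, and each edge in at most one. We repeatedly use the following fact.

> $(\ast)$ If $f\ge0$ is a function on the members, we can refine so that either $f=o(1)$ uniformly, or $f\ge\varepsilon$ on all members for a constant $\varepsilon>0$.

Indeed, along a subsequence the median of $f$ either tends to zero or stays bounded away from zero. Keep the lower half or the upper half of the members accordingly.

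By a random partition of the vertices and a refinement, we may assume that there are four disjoint vertex sets, called *roles*, with each member having one vertex in each. We say that a role $A$ is:

- *brief* if there are numbers $\ell_a$ such that $|t(p)-\ell_a|=o(n^2)$, uniformly over $a\in A$ and members $p\ni a$;
- *solid* if there is a time $q_A$, smaller than every $t(p)$, at which all vertices of $A$ are active and all but $o(n^2)$ edges inside $A$ are present.

Both properties survive refinement.

**Step 1: We can arrange that three roles are each brief or solid.**

It suffices to show that, of any two roles $A,B$, one can be made brief or solid, possibly after shrinking it. We then apply this three times to roles not yet treated.

Let $\mathcal F_0$ be the current family. Discard the members whose $A$-vertex lies in fewer than $\varepsilon n$ members, with $\varepsilon$ small enough to leave a dense family. For each remaining $a$, let $\ell_a$ be a median of $t(p)$ over the members containing $a$. Thus $a$ lies in $\Omega(n)$ members of $\mathcal F_0$ with $t(p)\ge\ell_a$.

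Keep the members with $t(p)\le\ell_a$ and apply $(\ast)$ to $(\ell_a-t(p))/n^2$. In the first alternative, $A$ is brief. Otherwise repeat the procedure for $B$ on the resulting family.

If neither role becomes brief, we have a dense family with $\min(\ell_a,\ell_b)-t(p)=\Omega(n^2)$, where $a,b$ are the vertices of $p$ in $A,B$. By pigeonholing, there is a single time $q$ such that a dense subfamily satisfies
$$t(p)+5\le q<\min(\ell_a,\ell_b).$$
Let $\Gamma$ be the bipartite graph formed by the edges $ab$ of this subfamily, without isolated vertices. It has $\Omega(n^2)$ edges. Call a pair of vertices *absent* if its edge is not present at time $q$. Every four-cycle of $\Gamma$ with two absent diagonals is a hole.

We claim that one side of $\Gamma$ contains a set $X$ of size $\Omega(n)$ with $o(n^2)$ absent pairs. Let $\Lambda$ count the paths $a\,b\,a'$ in $\Gamma$ with $a,a'\in A$ and $aa'$ absent. Along a subsequence, one of two cases holds.

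- If $\Lambda=o(n^3)$, consider the $\Omega(n)$ vertices $b$ of degree $\Omega(n)$. One of them has $o(n^2)$ absent pairs in its neighborhood. Take that neighborhood as $X$.
- If $\Lambda=\Omega(n^3)$, then $\Omega(n^2)$ absent pairs $aa'$ have $\Omega(n)$ common neighbors. Each absent pair of common neighbors gives a hole. So one of these common neighborhoods has $o(n^2)$ absent pairs. Take it as $X$.

Replace the role containing $X$ by $X$. Replace the family by those members of $\mathcal F_0$ that meet $X$ and have $t(p)>q$. Each vertex of $X$ lies in $\Omega(n)$ such members, so this family is dense, and the new role is solid. This completes Step 1.

Call the three roles $A,B,C$. These sets are fixed from now on. We ignore the fourth vertex of each member and write $p=(a,b,c)$. A *cross triangle* is a triple in $A\times B\times C$ whose three edges lie in three different members of the current family. Its edges have *types* $AB$, $BC$ and $AC$.

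**Step 2: In every dense subfamily, for every ordered pair of distinct types, there are $\Omega(n^3)$ cross triangles in which the edge of the first type precedes the edge of the second.**

We use Szemerédi's regularity lemma [14]. For each $\varepsilon>0$ there is $r_0$ such that every sufficiently large graph has a vertex partition into $r$ parts, with $1/\varepsilon\le r\le r_0$ and sizes differing by at most one, in which all but $\varepsilon r^2$ pairs of parts are $\varepsilon$-regular. A pair is $\varepsilon$-regular if any two subsets, each containing at least an $\varepsilon$ fraction of its part, have edge density within $\varepsilon$ of the density of the pair.

By symmetry it suffices to treat $AC$ before $BC$. Apply the regularity lemma to the graph of the edges $ab$ of the members, obtaining parts $V_1,\dots,V_r$. Mark each member whose edge $ab$ lies inside a part, in an irregular pair, or in a pair of density below $2\varepsilon$. For each $c\in C$ and each $i$, also mark:

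- the $\lceil\varepsilon|V_i|\rceil$ earliest members containing $c$ whose $A$-vertex is in $V_i$;
- the $\lceil\varepsilon|V_i|\rceil$ latest members containing $c$ whose $B$-vertex is in $V_i$.

If there are fewer such members, mark them all. In total $O(\varepsilon n^2)$ members are marked. For a small enough constant $\varepsilon$, there are therefore $\Omega(n)$ vertices $c$ that lie in an unmarked member $p=(a,b,c)$.

For such a member, let $a\in V_i$ and $b\in V_j$. Earlier members containing $c$ supply at least $\varepsilon|V_i|$ distinct vertices $a'\in A\cap V_i$. Later members containing $c$ supply at least $\varepsilon|V_j|$ distinct vertices $b'\in B\cap V_j$. By regularity, $\Omega(n^2)$ of the pairs $a'b'$ are edges of members. Each gives a cross triangle with $T(a'c)<T(b'c)$. Summing over $c$ completes Step 2.

**Step 3: All three roles are solid and follow a cyclic pattern.**

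For $p=(a,b,c)$, put
$$A_{b\setminus c}(p)=\{w\in A:\ T(wb)<t(p),\ T(wc)>t(p)+5\}.$$
Define five further sets by permuting the roles. The six sets correspond to the six orders in which the edges of a cross triangle can appear. For example, the number of cross triangles with order $(AB,BC,AC)$ is at most $\sum_p|A_{b\setminus c}(p)|$. The two sets in $A$ correspond to the two orders with $BC$ in the middle.

By $(\ast)$, we may assume that each of the six sets is either *small* (of size $o(n)$ for all members) or *large* (of size at least $\varepsilon n$ for all members, for a new constant $\varepsilon>0$).

If $A$ is solid, its two sets cannot both be large. Indeed, take $w\in A_{b\setminus c}(p)$ and $z\in A_{c\setminus b}(p)$ with $wz$ present at time $q_A$. Then $b\,w\,z\,c$ is a hole with last side $bc$, and this hole determines $p$. Hence
$$\sum_p|A_{b\setminus c}(p)|\,|A_{c\setminus b}(p)|=o(n^4).$$

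If $A$ is brief, only $o(n^3)$ cross triangles $(w,b,c)$ have $BC$ in the middle. In such a triangle $T(bc)$ is within $o(n^2)$ of $\ell_w$, which leaves $o(n^2)$ choices of $bc$ for each $w$.

The same statements hold for $B$ and $C$. Call an order *possible* if its role is solid and its set is large. All but $o(n^3)$ cross triangles have a possible order, and distinct possible orders have different middle types. By Step 2, the possible orders cannot all agree on which of two types comes first.

Two orders with different middles are not reverses of each other, so they agree on some pair. There must therefore be three possible orders, and all three roles are solid. Two of these orders are cyclic shifts of each other, say $123$ and $231$. The third has middle $1$ and must put $3$ before $2$, so it is $312$. After exchanging the names of $B$ and $C$ if necessary, every member thus satisfies
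$$|A_{c\setminus b}(p)|,\quad|B_{a\setminus c}(p)|,\quad|C_{b\setminus a}(p)|\ \ge\ \varepsilon n. \tag{5}$$

**Step 4: The pattern (5) forces $\Omega(n^4)$ holes.**

Fix a small constant $\eta>0$. Call a vertex of $p$ *fast in $p$* if at least $\varepsilon n/2$ of its edges have numbers in $[t(p)-\eta n^2,\,t(p))$.

Divide time into $O(1/\eta)$ intervals of length $\eta n^2$. For the members starting in one interval, the relevant edge numbers lie in a range of length $2\eta n^2$. So only $O(\eta n/\varepsilon)$ vertices can be fast in any of these members. By edge-disjointness, the total number of members with two or more fast vertices is $O(\eta n^2/\varepsilon^2)$.

Choose $\eta$ small and discard those members. After refining, and using the cyclic symmetry of (5), we may assume that $c$ is never fast in $p$.

By (5), there are now $\Omega(n^3)$ triples $(w,b,c)$ such that $bc$ lies in a member $p$, $w\in A_{c\setminus b}(p)$, and $T(wc)<t(p)-\eta n^2$. Some multiple $q$ of $\eta n^2$ satisfies $T(wc)<q<t(p)$ for $\Omega(n^3)$ of them. By Cauchy–Schwarz, there are $\Omega(n^4)$ pairs of these triples of the form $(w,b,c)$, $(w,b,c')$ with $T(bc)<T(bc')$.

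For each such pair, let $p=(a,b,c)$ be the member containing $bc$, and choose $x\in C_{b\setminus a}(p)$. Since $ab$ determines $p$, we obtain $\Omega(n^5)$ distinct tuples $(a,w,c',x,b)$. Since $A$ and $C$ are solid, the edges $aw$ and $c'x$ appear before $t(p)$ in all but $o(n^5)$ of them.

In each remaining tuple the five vertices are distinct, and they are active at time $T(ab)$. At that time the edge $ab$ completes the cycle $a\,w\,c'\,x\,b$, while the chords $bw$, $bc'$ and $ax$ are absent. There are three cases.

- If $wx$ is present, then $a\,w\,x\,b$ is a hole.
- If $ac'$ is present, then $a\,c'\,x\,b$ is a hole.
- Otherwise the five-cycle has no chord, and the first chord to appear completes a hole.

So $\Omega(n^5)$ sets of five vertices contain a hole. Each hole lies in at most $n$ such sets. There are therefore $\Omega(n^4)$ holes, a contradiction. ∎

### B. Proof of Theorem 3

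In the stated range, $W=\Theta(N^2)$ and $Q_2=W+O(N)$. If the theorem fails, then by (3) there is a sequence of parameters and deterministic schemes with $N\to\infty$, $k\ge4$ and
$$\mathbb E[Z]=o(N^2). \tag{6}$$
Again by (3), this holds however the comparisons within each query are ordered. All constants below depend only on $\lambda_0$ and $\lambda_1$.

*Unused labels.* Let $F$ be the number of labels that no sample has. Then $\mathbb EF\ge4^{-\lambda_1}N$. The indicators of unused labels are negatively correlated, so $\operatorname{Var}F\le\mathbb EF$. Hence the event $\mathcal G=\{F\ge4^{-\lambda_1}N/2\}$ has probability $1-o(1)$.

At any moment, call the components of the graph of observed matches *clusters*. Two clusters are *adjacent* if a comparison has been made between them. Given the history $\mathcal H$, the labeling is uniform over the proper $N$-colorings of this cluster graph.

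Take four distinct clusters determined by $\mathcal H$, divided into $r$ groups so that no group contains adjacent clusters. Write $(F)_r=F(F-1)\cdots(F-r+1)$. Then
$$\Pr(\text{the union of each group is an entire class}\mid\mathcal H)\ \ge\ \frac{\mathbb E[(F)_r\mid\mathcal H]}{N^4}. \tag{7}$$
To see this, condition also on the labels of all other clusters, which leave $F'\ge F$ labels unused. The four clusters have at most $N^4$ equally likely labelings. These include the $(F')_r$ ways of giving the groups distinct unused labels.

*Finding copies of $K_4$.* In each query, choose a maximal family of four-sample sets with no pair in common, and call these sets *quartets*. The uncovered pairs form a $K_4$-free graph, so by Turán's theorem there are at most $k^2/3$ of them. For $k\ge4$, the query therefore has at least $\binom k2/54$ quartets. Order its comparisons so that the six in each quartet are consecutive. By (3), the expected total number of quartets is at least $W/54$.

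Call a quartet *fresh* if, when it begins, its samples lie in four distinct, pairwise nonadjacent clusters. Every other quartet contains a wasted comparison. By (6), the number $J$ of fresh quartets satisfies $\mathbb EJ=\Omega(N^2)$. Also $J\le L^2$, because a fresh quartet uses only pairs not compared before. Hence $\mathbb E[J\mathbf 1_{\mathcal G}]=\Omega(N^2)$.

Call a fresh quartet *final* if its four clusters are entire classes, and let $J'$ count the final quartets. Summing (7) with $r=4$ gives
$$\mathbb EJ'\ge N^{-4}\,\mathbb E[(F)_4\,J]=\Omega(N^2).$$
Since $J'\le L^2$, there is a constant $\gamma>0$ such that the event $\mathcal E=\mathcal G\cap\{J'\ge\gamma N^2\}$ has probability $\Omega(1)$.

*Applying Lemma 2.* Fix an outcome in $\mathcal E$, and let $n$ be its number of nonempty classes. Every two of these classes are compared at some point, because each $G_{ij}$ is connected at the end. Number the edges of the complete graph on these classes in the order of their first comparisons.

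The final quartets give at least $\gamma N^2$ edge-disjoint copies of $K_4$, each with six consecutive numbers. In particular $\sqrt\gamma N\le n\le N$, so Lemma 2 gives $\Omega(N^4)$ holes.

Suppose the $t$th comparison is between clusters $U$ and $V$. Let $h_t$ be the number of induced paths $U\,X\,Y\,V$ in the cluster graph just before it, with $h_t=0$ if $U$ and $V$ are equal or adjacent. An active class already forms a single cluster. Each hole therefore gives such a path at the comparison that creates its last side, and distinct holes give distinct paths or times. Thus
$$\sum_th_t=\Omega(N^4)\quad\text{on }\mathcal E. \tag{8}$$

*Counting the waste.* For each path counted by $h_t$, consider the event that $U\cup Y$ and $V\cup X$ are entire classes. For fixed $t$ and history, these events are disjoint for different paths. On any one of them, the path connects $U$ to $V$ within $G_{ij}$, where $i,j$ are the labels of $U,V$. The $t$th comparison is then wasted. By (7) with $r=2$, and by (8),
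$$\mathbb E[Z]\ \ge\ N^{-4}\,\mathbb E\Big[F(F-1)\sum_th_t\Big]=\Omega(N^2).$$
This contradicts (6). ∎
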